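# OPTIMALITY OF THE SQUARE ROOT ERROR BOUND FOR REGULARIZED TWO-DIMENSIONAL BINGHAM FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the accuracy of regularization methods for stationary two-dimensional Bingham flow, driven by a body force under homogeneous boundary conditions. Tikhonov regularization of the dual problem, with parameter $\gamma$, is known to give a velocity error $O(\gamma^{-1/2})$ in $H^1$. We show that the exponent cannot be improved by taking smooth compactly supported forces, by weakening the norm, or by choosing another viscosity function. In every bounded Lipschitz domain we construct a bounded subset of $C_c^\infty$ on which every isotropic law with an increasing flow curve of linear growth and viscosity at most $1+\gamma$ has worst-case $L^1$ error at least $c(1+\gamma)^{-1/2}$. For the Tikhonov regularization we also obtain a single smooth force with error $\gamma^{-1/2-o(1)}$, and smooth forces whose multipliers converge arbitrarily slowly. Finally, the order $\gamma^{-1/2}$ is attained in $H^1$ by linear forces in nearly circular ellipses, both depending on $\gamma$.

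*Mathematics Subject Classification.* 76A05, 47J20, 47A52, 65K15, 74C05.

*Key words and phrases.* Bingham fluids, Tikhonov regularization, lower error bounds, limit analysis.

## 1. Introduction

A Bingham fluid does not deform until its stress reaches a yield value. Many numerical methods replace this constitutive law by one with a large but finite viscosity $\gamma$. Since the resulting equations become harder to solve as $\gamma$ grows, it is important to know how large $\gamma$ must be for a prescribed accuracy.

The variational inequality of Bingham flow was analyzed in [5]. Regularization error bounds of order $\gamma^{-1/2}$ are classical [8] and remain in use; see, e.g., [12]. De los Reyes and González [4] regularize the dual of the two-dimensional problem by a Tikhonov term, which leads to the bi-viscosity law [10] and permits the use of semismooth Newton methods. They prove that the velocities converge strongly and that the multipliers converge weakly along subsequences [4, Th. 4.1]. Their proof again gives the order $\gamma^{-1/2}$.

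Explicit solutions suggest that this order is pessimistic and that the choice of law matters. In circular shear flows the error is $O(\gamma^{-1})$ for the law of [4], $O(\gamma^{-1}\log\gamma)$ for that of Papanastasiou [11], and $O(\gamma^{-2/3})$ for that of Bercovier and Engelman [1]. The closest earlier work is that of Frigaard and Nouar [7]. They compare the orders of error of different laws in different types of flow, and identify lubrication flows as unfavorable cases. Recent results in the lubrication approximation can be found in [2]. We are not aware of a lower bound of order $\gamma^{-1/2}$ with smooth data for any of these three laws.

In this paper we show that the differences between the laws disappear in the worst case. To each law $\varphi$ we attach an explicit number $Q(\varphi)$, and we prove that its worst-case $L^1$ error on a fixed bounded subset of $C_c^\infty(\Omega)$ is at least $c\,Q(\varphi)^{1/2}$. For the usual laws this matches the $H^1$ upper bound. Since a viscosity bound $\nu$ forces $Q(\varphi)\ge 1/(4\nu)$, the regularization of [4] is optimal, up to a constant, among the isotropic laws defined in Section 3. For that regularization we also obtain lower bounds with a force independent of $\gamma$.

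The construction acts as a lever. A ring of material is loaded exactly to yield, and its collapse mode has strain rate of order $1$ in the middle and of order $M$ near the edges. A regularized fluid cannot carry the yield stress without deforming at a rate of order $1/\gamma$ or more. If the middle stays at yield, the edges deform at rate $M/\gamma$. If the middle is unloaded, the edges are overloaded by an amount of order $1/M$. The two effects balance at $M=\gamma^{1/2}$.

Testing with collapse modes and self-equilibrated stresses is the classical method of limit analysis [9, 13]. The new point is that $M$ can tend to infinity while every derivative of the force stays bounded.

Section 2 states the problem, and Section 3 introduces the laws and the upper bounds. In Section 4 we construct the forces. Section 5 contains the main theorems, and Section 6 treats the elliptical example. The computation behind Section 4 is given in the Appendix.

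## 2. Problem statement

We write $A:B$ and $|A|$ for the Frobenius product and norm, $(\cdot,\cdot)$ for the $L^2$ product, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. Further, $s_\pm=\max(\pm s,0)$, $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The symmetric gradient is $\mathcal E$ and the rowwise divergence is $\operatorname{Div}$.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $\Gamma_0\subset\partial\Omega$ have positive length. The fluid adheres to $\Gamma_0$, and the rest of the boundary, possibly empty, is stress-free. The velocity space is
$$Y=\{v\in H^1(\Omega)^2:\ \operatorname{div}v=0,\ v=0\text{ on }\Gamma_0\}.$$
By Korn's inequality, $\|\mathcal Ev\|_2$ is equivalent to the $H^1$ norm on $Y$.

We choose units in which the constants $2\mu$ and $\tilde g$ of [4] equal $1$. For $f\in L^2(\Omega)^2$, the Bingham velocity $y$ is the unique minimizer over $Y$ of $\frac12\|\mathcal Ev\|_2^2+\|\mathcal Ev\|_1-(f,v)$. By [4, Sec. 3], it is characterized by the existence of a symmetric matrix field $q$, called a *multiplier*, such that
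$$(\mathcal Ey+q,\mathcal Ez)=(f,z)\quad\forall z\in Y,\qquad |q|\le1,\qquad q:\mathcal Ey=|\mathcal Ey|\ \text{ a.e.}\tag{2.1}$$

A *strain* is a field $\mathcal Ez$ with $z\in Y$. A *self-stress* is a symmetric $L^2$ matrix field orthogonal to all strains.

## 3. Regularization

**Definition 3.1.** A *law* is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(s)/s$ lies between two positive constants. We put $k=\varphi^{-1}$ and
$$\nu(\varphi)=\sup_{s>0}\frac{\varphi(s)}s,\qquad Q(\varphi)=\max_{s\ge0}s\,(1-\varphi(s))=\max_{0\le s\le1}s\,k(1-s).$$
The law is *standard* if $\varphi(s)-s$ is nondecreasing with values in $[0,1]$.

Thus $\nu$ is the largest viscosity. Since $k(1/2)\ge1/(2\nu)$, we have
$$Q(\varphi)\ge\frac1{4\nu(\varphi)}.\tag{3.1}$$
The regularized velocity $y_\varphi\in Y$ and stress $\sigma$ are defined by
$$(\sigma,\mathcal Ez)=(f,z)\quad\forall z\in Y,\qquad \sigma=\varphi(|\mathcal Ey_\varphi|)\frac{\mathcal Ey_\varphi}{|\mathcal Ey_\varphi|},\tag{3.2}$$
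with $\sigma=0$ where $\mathcal Ey_\varphi=0$. This is the Euler equation of a coercive, strictly convex functional, so it has a unique solution. Note that $|\mathcal Ey_\varphi|=k(|\sigma|)$.

The following laws are standard and satisfy $\nu=1+\gamma$ and $Q\le1/\gamma$.

| Law | $\varphi(s)-s$ | Order of $k(1)$ |
|---|---|---|
| Tikhonov (bi-viscosity) | $\min(\gamma s,1)$ | $\gamma^{-1}$ |
| Papanastasiou | $1-e^{-\gamma s}$ | $\gamma^{-1}\log\gamma$ |
| Bercovier–Engelman | $\gamma s/\sqrt{1+\gamma^2s^2}$ | $\gamma^{-2/3}$ |

For the first law we write $y_\gamma$ for the velocity and $q_\gamma=\sigma-\mathcal Ey_\gamma$ for the multiplier. Then (3.2) is the regularized optimality system of [4], and
$$k(s)=\max(s/\nu,\ s-1),\qquad Q=\frac1{4\nu},\qquad \nu=1+\gamma.\tag{3.3}$$

The next two propositions give the upper bounds whose sharpness we study. They follow from the classical monotonicity argument [8] and the usual argument for Tikhonov regularization (cf. [6]).

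**Proposition 3.2.** *For every standard law and every $f\in L^2(\Omega)^2$,*
$$\|\mathcal E(y_\varphi-y)\|_2^2\le6|\Omega|\,Q(\varphi).$$

*Proof.* Put $G=\mathcal E(y_\varphi-y)$ and $\hat\sigma=\sigma/\max(1,|\sigma|)$. Subtracting (2.1) from (3.2) gives
$$0=\|G\|_2^2+(\hat\sigma-q,G)+(\sigma-\mathcal Ey_\varphi-\hat\sigma,G).$$
Pointwise, $(\hat\sigma-q):G\ge-(1-|\sigma|)_+|\mathcal Ey_\varphi|\ge-Q$.

We also have $|\sigma-\mathcal Ey_\varphi-\hat\sigma|\le k(1)$. This is clear where $|\sigma|\le1$. Elsewhere it follows from $1-k(1)\le\varphi(s)-s\le1$ for $s\ge k(1)$.

Young's inequality now gives $\|G\|_2^2\le|\Omega|(2Q+k(1)^2)$. Finally, $\varphi(k(1)/2)\le1-k(1)/2$, so that $k(1)^2\le4Q$. ∎

**Proposition 3.3.** *Let $f\in L^2(\Omega)^2$ be fixed, and let $\bar q$ be the multiplier of least $L^2$ norm. Then $\gamma^{1/2}\|y_\gamma-y\|_{H^1}\to0$ and $\|q_\gamma-\bar q\|_2\to0$ as $\gamma\to\infty$.*

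*Proof.* The matrices $\mathcal Ey_\gamma-q_\gamma/\gamma$ and $\mathcal Ey$ lie in the normal cones of the unit ball at $q_\gamma$ and $\bar q$, respectively. Monotonicity of the normal cone and the two equilibrium equations give
$$\gamma\|\mathcal E(y_\gamma-y)\|_2^2\le(q_\gamma,\bar q-q_\gamma)=(\bar q,\bar q-q_\gamma)-\|\bar q-q_\gamma\|_2^2 .$$
In particular, $\|q_\gamma\|_2\le\|\bar q\|_2$. Since $y_\gamma\to y$ in $H^1$ and $q_\gamma:\mathcal Ey_\gamma\ge|\mathcal Ey_\gamma|-1/\gamma$, every weak cluster point of $q_\gamma$ is a multiplier. Hence $q_\gamma\rightharpoonup\bar q$, and the displayed inequality proves both claims. ∎

## 4. Construction of the forces

After a translation and a change of length scale, we may assume that $\Omega$ contains the closed disc of radius $4$ about the origin. We use polar coordinates $(r,\theta)$, the variable $t=\log r$, and the orthonormal trace-free matrices
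$$\mathsf T=\frac{\mathbf e_r\otimes\mathbf e_\theta+\mathbf e_\theta\otimes\mathbf e_r}{\sqrt2},\qquad \mathsf N=\frac{\mathbf e_\theta\otimes\mathbf e_\theta-\mathbf e_r\otimes\mathbf e_r}{\sqrt2}.$$
With $L=\partial_t^2-\partial_\theta^2-1$, define for scalar functions $\Psi$
$$\mathsf S\Psi=(L\Psi)\,\mathsf T+2\Psi_{t\theta}\,\mathsf N,\qquad \mathsf R\Psi=-2\Psi_{t\theta}\,\mathsf T+(L\Psi)\,\mathsf N .$$

**Lemma 4.1.** *Suppose that $\{r\le R\}\subset\Omega$. Let $b(r)$ be bounded and measurable, with $b=0$ for $r\ge R$, and let $\Psi\in C_c^\infty(\{0<r<R\})$. Then $b\mathsf T$ and $r^{-1}\mathsf S\Psi$ are strains, while $b\mathsf N$ and $r^{-1}\mathsf R\Psi$ are self-stresses.*

*Proof.* The velocity $-\sqrt2\big(\int_r^Rb(s)s^{-1}ds\big)x^\perp$ has strain $b\mathsf T$. For $z\in Y$ we have $\mathsf N:\mathcal Ez=-\sqrt2\,\partial_r(z\cdot\mathbf e_r)$, and $z\cdot \mathbf e_r$ has mean zero on each circle of radius less than $R$. Hence $b\mathsf N$ is a self-stress.

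The Hessian of $\psi=\sqrt2\,r\Psi$ has polar components satisfying
$$(D^2\psi)_{rr}-(D^2\psi)_{\theta\theta}=\sqrt2\,r^{-1}L\Psi,\qquad (D^2\psi)_{r\theta}=\sqrt2\,r^{-1}\Psi_{t\theta}.$$
Therefore $r^{-1}\mathsf S\Psi=\mathcal E\nabla^\perp\psi$, and $r^{-1}\mathsf R\Psi$ is the trace-free part of the Airy stress $\operatorname{cof}D^2\psi$. The Airy stress is divergence-free with compact support, and strains are trace-free. ∎

In particular, for $b\in C_c^\infty(0,4)$ with $b\ge0$, the force $-\operatorname{Div}(b\mathsf T)$ produces the circular shear flows
$$\mathcal Ey=(b-1)_+\mathsf T,\qquad \mathcal Ey_\varphi=k(b)\,\mathsf T.\tag{4.1}$$
For a standard law these fields differ by at most $k(1)$, which gives the orders quoted in the Introduction.

The next proposition perturbs $\mathsf T$ inside a ring. It is essential that the bound in (a) and the unloading in (d) do not depend on $M$.

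**Proposition 4.2.** *There are absolute constants $M_0\ge J\ge1$ and $C_j$, $j\ge0$, with the following property. Let*
$$A=\{|t-t_0|<4w\}\subset\{0<t<1\},\qquad A'=\{|t-t_0|<w/2\},$$
*and let $0<\delta\le w^J$ and $M\ge M_0$. Then there is a smooth symmetric matrix field $\tau$ on $A$, with $|\tau|=1$ and with $\tau=\mathsf T$ near $\partial A$, such that:*

*(a) $\|\tau-\mathsf T\|_{C^j(A)}\le\delta w^{-C_j}$ for every $j$.*

*(b) There is a strain $\mathcal Eu$, vanishing outside $A$, such that $\mathcal Eu=\lambda\tau$ and $1\le\lambda\le M$ in $A$.*

*(c) There is a strain $\mathcal E\tilde u$, vanishing outside $A$, such that in $A$*
$$1\le|\mathcal E\tilde u|\le J,\qquad |\mathcal E\tilde u|-\tau:\mathcal E\tilde u\le\delta^4w^{-J}.$$

*(d) There is a self-stress $\rho$, vanishing outside $A$, such that*
$$|\tau+\rho|\le1+M^{-1}\ \text{ in }A,\qquad|\tau+\rho|\le1-\delta^4w^J\ \text{ in }A'.$$

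*Proof.* See the Appendix. ∎

Fix $a\in C_c^\infty(0,4)$ with $0\le a\le1$ and $a=1$ on $[1/2,3]$. Consider finitely or countably many disjoint rings $A_n$ as above, with parameters $w_n,\delta_n,M_n$ and fields $\tau_n,\rho_n$. Set
$$\tau=\begin{cases}\tau_n&\text{in }A_n,\\ a(r)\mathsf T&\text{in }\Omega_0:=\Omega\setminus\bigcup_nA_n,\end{cases}\qquad f=-\operatorname{Div}\tau.\tag{4.2}$$

**Lemma 4.3.** *Assume that $\tau$ is smooth. Then $y=0$, and every multiplier equals $\tau$ a.e. in the rings. For any law, put $d_n^\pm=\int_{A_n}(|\sigma|-1)_\pm$. Then, for every $n$,*
$$d_n^-\le M_nd_n^+,\qquad d_n^-\le Jd_n^++\delta_n^4w_n^{-J}|A_n|,\tag{4.3}$$
$$\delta_n^4w_n^J\int_{A_n'}|\mathcal Ey_\varphi|\le\sum_j\int_{A_j}(1-|\sigma|)_+|\mathcal Ey_\varphi|+\frac{\|\mathcal Ey_\varphi\|_1}{M_n}.\tag{4.4}$$
*Moreover,*
$$\|\mathcal Ey_\varphi\|_1-Q|\Omega|\le\int_\Omega|\sigma||\mathcal Ey_\varphi|=(f,y_\varphi).\tag{4.5}$$

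*Proof.* The pair $(0,\tau)$ solves (2.1). If $q$ is another multiplier, then $q-\tau$ is a self-stress, and (b) gives $\int_{A_n}\lambda(1-q:\tau)=0$. Hence $q=\tau$ in $A_n$.

The field $\sigma-\tau$ is also a self-stress. Testing it with the strains in (b) and (c), we obtain
$$\int_{A_n}\lambda(|\sigma|-1)\ge0,\qquad\int_{A_n}|\mathcal E\tilde u|\,(|\sigma|-1)\ge-\delta_n^4w_n^{-J}|A_n|.$$
Separating positive and negative parts proves (4.3).

Next, we use the identity $(\mathcal Ey_\varphi,\tau+\rho_n-\sigma)=0$. The field $1_{\Omega_0}k(a)\mathsf T$ is a strain by Lemma 4.1. By monotonicity of the constitutive law, the contribution of $\Omega_0$ to the identity is therefore
$$\int_{\Omega_0}\mathcal Ey_\varphi:(\tau-\sigma)=\int_{\Omega_0}\big(\mathcal Ey_\varphi-k(a)\mathsf T\big):(a\mathsf T-\sigma)\le0.$$
In the rings, the integrand is at most
$$|\mathcal Ey_\varphi|\big[(1-|\sigma|)+(|\tau+\rho_n|-1)\big].$$
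Now (d) gives (4.4). Finally, (4.5) follows from (3.2) and the definition of $Q$. ∎

## 5. Lower error bounds

### 5.1. Arbitrary laws

A subset of $C_c^\infty(\Omega)^2$ is *bounded* if its elements are supported in a common compact set and are uniformly bounded in each $C^j$ norm.

**Theorem 5.1.** *There are a bounded set $\mathcal F\subset C_c^\infty(\Omega)^2$ and a constant $c>0$, depending only on $\Omega$, such that every law satisfies*
$$\sup_{f\in\mathcal F}\|y_\varphi-y\|_1\ \ge\ c\,Q(\varphi)^{1/2}\ \ge\ \frac c2\,\nu(\varphi)^{-1/2}.$$

*Proof.* Fix one ring $A$ and one admissible $\delta$. Let $f_M$ be the force (4.2) with parameter $M$, and put
$$\mathcal F=\{f_M:M\ge M_0\}\cup\{-s\operatorname{Div}(a\mathsf T):1\le s\le2\}.$$
This set is bounded by Proposition 4.2(a). Denote the supremum in the theorem by $\varepsilon$. All constants below are independent of $\varphi$ and $M$.

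We first use the shear flows. Take $b=sa$ in (4.1), test the difference of the two strains with a fixed smooth field $b_0(r)\mathsf T$, where $0\le b_0\not\equiv0$ is supported in $\{a=1\}$, and integrate by parts. This yields
$$|k(s)-(s-1)|\le C\varepsilon\qquad(1\le s\le2).\tag{5.1}$$
In particular, $0<Q\le k(1)\le C\varepsilon$. It therefore suffices to prove $Q\le C\varepsilon^2$ when $\varepsilon$ is below a fixed small constant. In that case $k(2)\ge1/2$, and so
$$(s-1)_+\le2s\,k(s)+C\varepsilon\qquad(s\ge0).\tag{5.2}$$

Now take $f=f_M$. Since $y=0$, we have $(f_M,y_\varphi)\le C\varepsilon$. From (4.5), (5.2) and (4.3) it follows that
$$\|\mathcal Ey_\varphi\|_1\le C\varepsilon,\qquad d^+\le C\varepsilon,\qquad d^-\le K_1M\varepsilon$$
for a constant $K_1$.

Put $K_2=2K_1M_0/|A'|$. Given $\eta\in[K_2\varepsilon,1]$, choose $M=\eta|A'|/(2K_1\varepsilon)\ge M_0$. Then $d^-\le\eta|A'|/2$, so that $|\sigma|\ge1-\eta$ on at least half of $A'$. With $\Theta(s)=s\,k(1-s)$, inequality (4.4) gives
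$$k(1-\eta)\le C\int_A\Theta\big((1-|\sigma|)_+\big)+\frac{C\varepsilon^2}\eta,\qquad\text{where }\int_A(1-|\sigma|)_+\le C\eta.\tag{5.3}$$

We apply (5.3) twice. The bound $\Theta\le Q$ gives
$$\Theta(\eta)\le CQ\eta+C\varepsilon^2.\tag{5.4}$$
This also holds for $0\le\eta\le K_2\varepsilon$, because $\Theta(\eta)\le\eta\,k(1)$. We may thus insert (5.4) into the integral in (5.3), which gives
$$k(1-\eta)\le CQ\eta+C\varepsilon^2/\eta\qquad(K_2\varepsilon\le\eta\le1).\tag{5.5}$$

For $s\le\eta$ we bound $\Theta(s)$ by (5.4). For $s\ge\eta$ we use $\Theta(s)\le k(1-\eta)$ and (5.5). Since $Q=\max\Theta$, there is a constant $K_3\ge1$ such that
$$Q\le K_3Q\eta+K_3\varepsilon^2/\eta.$$
The choice $\eta=1/(2K_3)$ is admissible for small $\varepsilon$, and it gives $Q\le4K_3^2\varepsilon^2$. The last inequality of the theorem is (3.1). ∎

**Remark 5.2.** By Proposition 3.2, the worst-case error of a standard law on $\mathcal F$ is comparable to $Q^{1/2}$, both in $L^1$ and in $H^1$. For all three laws in Section 3 it is therefore of exact order $\gamma^{-1/2}$. The $L^1$ norm was used only to bound pairings with a bounded subset of $C_c^\infty$. Hence Theorem 5.1 also holds in each $H^{-j}(\Omega)$, with $c$ depending on $j$.

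### 5.2. A fixed force

In Theorem 5.1 the unfavorable force may depend on the law. For the Tikhonov regularization we remove this dependence by using infinitely many rings. Part (ii) below shows that neither limit in Proposition 3.3 has a rate valid for all smooth forces.

**Theorem 5.3.** *(i) There is $f\in C_c^\infty(\Omega)^2$ such that $y=0$ and, for all sufficiently large $\gamma$,*
$$\|y_\gamma-y\|_1\ge\gamma^{-1/2}\exp\big(-6(\log\gamma)^{2/3}\big).$$

*(ii) Let $\omega(\gamma)>0$ tend to zero as $\gamma\to\infty$. There are $f\in C_c^\infty(\Omega)^2$, with $y=0$, and a sequence $\gamma_n\to\infty$ such that*
$$\|y_{\gamma_n}-y\|_1\ge\omega(\gamma_n)\,\gamma_n^{-1/2}.$$
*For the same force, $\|q_\gamma-q\|_1\ge\omega(\gamma)$ for all sufficiently large $\gamma$ and every multiplier $q$.*

*Proof.* For $n\ge n_0$, put
$$w_n=n^{-2},\qquad\delta_n=e^{-n^2},\qquad b_n=\delta_n^4w_n^{J+1}.$$
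If $n_0\geq4$ is large, then $\delta_n\le w_n^J$, disjoint rings $A_n$ with these parameters fit into $\{0<t<1\}$, and
$$\sum_{j>n}\delta_j^4w_j^{-J}|A_j|\le b_n/4\qquad(n\ge n_0).\tag{5.6}$$
Let $M_n\ge M_0$ be any increasing sequence with $b_nM_n\ge3|\Omega|$. By Proposition 4.2(a), the series $\sum_n1_{A_n}(\tau_n-\mathsf T)$ converges in every $C^j$. Hence (4.2) defines a force in $C_c^\infty(\Omega)^2$ with $y=0$.

Write $E=\|\mathcal Ey_\gamma\|_1$ and $d=\sum_jd_j^-$. By (3.3),
$$\nu|\mathcal Ey_\gamma|\ge1-(1-|\sigma|)_+,\qquad \nu|\mathcal Ey_\gamma|\le1\ \text{ where }|\sigma|\le1,\qquad\sum_jd_j^+\le E .$$
Since $|A_n'|\ge w_n$, inequality (4.4) implies
$$b_n\le2d+\nu E/M_n.\tag{5.7}$$
We use the first bound in (4.3) for $j\le n$ and the second for $j>n$. Together with (5.6) and $M_n\ge J$, this gives $d\le M_nE+b_n/4$. Consequently,
$$b_n/2\le(2M_n+\nu/M_n)\,E.$$
For $\nu\ge M_n^2$ we obtain $E\ge b_nM_n/(6\nu)$, and (4.5) yields
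$$\|f\|_\infty\|y_\gamma\|_1\ge\frac{b_nM_n}{12\,\nu}\qquad(\nu\ge M_n^2).\tag{5.8}$$

For (i), take $M_n=e^{n^3}$, enlarging $n_0$ if necessary. If $M_n^2\le\nu\le M_{n+1}^2$ and $n$ is large, then
$$\frac{b_nM_n}\nu\ge\nu^{-1/2}\frac{b_nM_n}{M_{n+1}}\ge\nu^{-1/2}e^{-8n^2},\qquad n^2\le\Big(\frac{\log\nu}2\Big)^{2/3}.$$
Since $8\cdot2^{-2/3}<6$, the claim follows from (5.8).

For (ii), choose the increasing sequence $M_n\ge\max\{M_0,(4|\Omega|/b_n)^2\}$ so that $\omega(\gamma)\le b_{n+1}/n$ whenever $1+\gamma\ge M_n$. Then (5.8) proves the velocity bound at $\gamma_n=M_n^2-1$ for all large $n$.

Proposition 3.2 gives $E\le2|\Omega|\nu^{-1/2}$. If $M_n\le\nu\le M_{n+1}$, then (5.7), with index $n+1$, shows that $d\ge b_{n+1}/4\ge\omega(\gamma)$. In the rings we have $|q|=1$ and $|q_\gamma|\le|\sigma|$. Hence $\|q_\gamma-q\|_1\ge d$, which completes the proof. ∎

## 6. Flow in an elliptical reservoir

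The forces constructed above are not analytic. If the domain is allowed to vary, the order $\gamma^{-1/2}$ occurs in $H^1$ with a linear rotational force, of the kind used in the reservoir experiments of [3, 14]. For small $\kappa>0$, let
$$\ell(x)=|x|^2-4\kappa x_1x_2,\qquad\Omega_\kappa=\{\ell<1\},\qquad f_\kappa=2\sqrt2\,(1+\beta\kappa)\,(x_2,-x_1).$$
We impose the no-slip condition on all of $\partial\Omega_\kappa$.

**Theorem 6.1.** *There are absolute constants $\beta,c,\kappa_0>0$ such that, for $0<\kappa<\kappa_0$ and $1+\gamma=\kappa^{-3}$, these data give $y=0$ and $\|\mathcal Ey_\gamma\|_2\ge c\,\gamma^{-1/2}$.*

*Proof.* We have $f_\kappa=-\operatorname{Div}\tau_\kappa$, where $\tau_\kappa=(1+\beta\kappa)r^2\mathsf T$.

*Step 1: the Bingham fluid is at rest.* Let $\zeta(t)$ be a smooth compactly supported function equal to $1$ near $0$. Put
$$\Phi_1=\zeta\cos(\sqrt3\,t)\cos2\theta,\qquad\Phi_2=\zeta\,t\,\big(\tfrac34\beta\sin4\theta-\tfrac12\cos2\theta\big),$$
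$$q=\tau_\kappa+r^{-1}\mathsf R(\beta\Phi_1+\kappa\Phi_2).$$
Since the velocities vanish on $\partial\Omega_\kappa$, the proof of Lemma 4.1 shows that $q-\tau_\kappa$ is a self-stress.

Near $t=0$ we have $\mathsf R\Phi_1=-4\sqrt3\sin(\sqrt3\,t)\sin2\theta\ \mathsf T$. On $\partial\Omega_\kappa$ we have $t=\kappa\sin2\theta+O(\kappa^2)$. There $q:\mathsf N=O(\kappa)$ and
$$\begin{aligned}q:\mathsf T&=1+\kappa\big(\beta+2\sin2\theta-12\beta\sin^22\theta-2\sin2\theta-6\beta\cos4\theta\big)+O(\kappa^2)\\&=1-5\beta\kappa+O(\kappa^2).\end{aligned}$$
Thus $|q|<1$ on $\partial\Omega_\kappa$ for fixed $\beta$ and small $\kappa>0$.

For $\kappa=0$ we have $|q|\le r^2+C\beta(1-r)$ in the unit disc, and $\partial_r|q|=2-12\beta\sin2\theta$ on its boundary. Fix $\beta<\min(1/C,1/12)$. By continuity, for small $\kappa$ the function $|q|$ increases radially in a fixed ring around $r=1$ and is less than $1$ in the disc enclosed by that ring. Hence $|q|<1$ in $\Omega_\kappa$, and $(0,q)$ solves (2.1).

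*Step 2: an upper bound for the self-stress.* Put $\rho=\sigma-\tau_\kappa$ and $X=\kappa^{-3/2}\|\mathcal Ey_\gamma\|_2$. By (3.3), the field $\mathcal Ey_\gamma-\sigma/\nu$ is a nonnegative multiple of $\sigma$. Its norm is at most $|\mathcal Ey_\gamma|$, and it vanishes where $|\sigma|\le1$. Since $(\mathcal Ey_\gamma,\rho)=0$, we obtain
$$(\sigma,\rho)\le\nu\int_{\Omega_\kappa}|\mathcal Ey_\gamma|\,(|\tau_\kappa|-1)_+\le CX.$$
Here we used that $(|\tau_\kappa|-1)_+$ is $O(\kappa)$ and is supported in a set of area $O(\kappa)$.

The field $1_{\{r<1-2\kappa\}}\tau_\kappa$ is a strain, so $|(\tau_\kappa,\rho)|\le C\kappa^{1/2}\|\rho\|_2$. Therefore
$$\|\rho\|_2^2\le C(X+\kappa).\tag{6.1}$$

*Step 3: a test velocity.* Let $v=-\min\{1,(1-\ell)/(\beta\kappa)\}\nabla^\perp\ell\in Y$ and $\Sigma=\{1-\beta\kappa<\ell<1\}$. Then
$$\mathcal Ev=(\beta\kappa)^{-1}1_\Sigma B+O(\kappa),$$
where $B$ is the symmetric part of $\nabla\ell\otimes\nabla^\perp\ell$. In $\Sigma$ we have $B=2\sqrt2\,\mathsf T+O(\kappa)$, and hence $\mathsf T:B=|B|+O(\kappa^2)$. Furthermore, in $\Sigma$,
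$$|\tau_\kappa|-1=\beta\kappa+\ell-1+2\kappa\sin2\theta+O(\kappa^2),\qquad dx=\tfrac12(1+O(\kappa))\,d\ell\,d\theta.$$
It follows that
$$\frac1{\beta\kappa}\int_\Sigma(\tau_\kappa:B-|B|)=\sqrt2\,\pi\beta\kappa+O(\kappa^2).$$
On the other hand, $|\sigma|-1\le|\mathcal Ey_\gamma|$ and $|\Sigma|=O(\kappa)$ give
$$\frac1{\beta\kappa}\int_\Sigma(\sigma:B-|B|)\le C\kappa X.$$
Since $(\rho,\mathcal Ev)=0$, the two left-hand sides differ by at most $C\kappa\|\rho\|_2$. By (6.1), we conclude that $\beta\le CX+C(X+\kappa)^{1/2}$. Thus $X$ is bounded below as $\kappa\to0$, which proves the theorem. ∎

For comparison, in the disc $\kappa=0$ one has $y=0$ and $\mathcal Ey_\gamma=r^2\mathsf T/(1+\gamma)$. A change of order $\gamma^{-1/3}$ in the shape and in the load therefore raises the error from order $\gamma^{-1}$ to order $\gamma^{-1/2}$.

## 7. Conclusions

To guarantee a small velocity error $\varepsilon$ on the set $\mathcal F$ of smooth forces, every law in Definition 3.1 needs a viscosity of order at least $\varepsilon^{-2}$. The regularization of [4] achieves this order. For a fixed force its error bound improves to $o(\gamma^{-1/2})$, and no further improvement holds for all smooth forces.

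These are worst-case statements about the continuous problem, and the constants obtained from Proposition 4.2 are very small. They do not determine the rate for pipe flow, or for flows driven only by boundary data.

## Appendix

**Proof of Proposition 4.2.** Put $\xi=(t-t_0)/w\in(-4,4)$. A prime denotes $d/dt$. We have $1\le r\le3$ in $A$. Since $w\le1/8$, absolute constants can be absorbed into powers $w^{-C}$. The exponent $J$ is chosen last.

*Step 1: two curves with parallel tangents.* Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1/2,\infty)$. Define $S>0$ by
$$M=12e^{15}\cosh^{15}S,$$
with $M_0$ so large that $S\ge4$. Set
$$\alpha=\int_0^{\tan(\pi\xi/2)}\chi(|z|-S)\,dz\quad(|\xi|<1),\qquad h=\frac1{\cosh\alpha},$$
and extend $\alpha$ by constants for $|\xi|\geq1$. Then $\alpha$ is smooth, odd and nondecreasing in $\xi$, and $|\alpha|\le S+1$.

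On the interval $I=\{|\xi|<1:\ |\tan(\pi\xi/2)|\le S\}$ we have $\alpha=\tan(\pi\xi/2)$ and $\alpha'\ge1$. Outside $I$ we have $|\alpha|\ge S$. The derivatives of $\alpha$ vanish unless $|\xi|<1$ and $|\tan(\pi\xi/2)|\le S+1$. Hence, uniformly in $S$,
$$|d^j\alpha/d\xi^j|\le C(j)\,(1+|\alpha|)^{2j}.\tag{A.1}$$

Define
$$\hat Z=h^{-12}(1+12i\tanh\alpha)e^{i\alpha},\qquad\hat W=h^{12}(1-12i\tanh\alpha)e^{i\alpha},\qquad\hat m=h^{24}\,\frac{145-156h^2}{145-132h^2}.$$
Differentiation gives
$$\hat Z'=i\alpha'h^{-12}(145-132h^2)e^{i\alpha},\qquad\hat W'=\hat m\hat Z'.\tag{A.2}$$
With $\chi_j=\chi(|\xi|-j)$, put
$$W=\chi_1\hat W,\qquad m=\chi_2\hat m,\qquad Z=\chi_3\big(\hat Z+(\chi_1-1)\hat W/\hat m\big).$$
The quotient is needed only for $|\xi|\ge1$, where the hatted functions are locally constant and $\hat m\ge h^{24}/2$. The functions $Z,W,m$ are smooth and compactly supported in $|\xi|<4$. Checking separately on $j\le|\xi|\le j+1$ for $j=0,\dots,3$, we find
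$$W'=mZ',\qquad D:=\operatorname{Im}(Z\overline W)=24\chi_1\tanh\alpha.\tag{A.3}$$
Finally, put $\Lambda=h^{-15}$ and $H=m\Lambda$.

We write $F\in\mathcal O(l)$ if, for every $\tilde l<l$, each partial derivative of $F$ in $(t,\theta)$, including $F$ itself, is bounded by $w^{-C}h^{\tilde l}$. Here $C$ may depend on $\tilde l$ and on the order of the derivative, but not on $S$, $w$, $t_0$ or $\delta\le1$. The indices add under multiplication. By (A.1),
$$Z\in\mathcal O(-12),\quad W\in\mathcal O(12),\quad m\in\mathcal O(24),\quad\Lambda^{\pm1}\in\mathcal O(\mp15),\quad H\in\mathcal O(9).$$

*Step 2: a corrector.* Let $\Psi_1=\operatorname{Re}(Ze^{2i\theta})$ and $\Phi_1=\operatorname{Re}(We^{2i\theta})$. Then
$$L\Psi_1=\operatorname{Re}\big((Z''+3Z)e^{2i\theta}\big),\qquad2(\Psi_1)_{t\theta}=\operatorname{Re}\big(4iZ'e^{2i\theta}\big),$$
and likewise for $\Phi_1$. Multiplying out gives
$$\mathsf S\Psi_1:\mathsf R\Phi_1=-2\big(\operatorname{Im}(Z'\overline{W'})\big)'-6D'+\operatorname{Re}(Be^{4i\theta}),\tag{A.4}$$
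where
$$B=2i\big[Z'(W''+3W)-W'(Z''+3Z)\big]\in\mathcal O(0).$$
The first term in (A.4) vanishes by (A.3).

To remove the last term, we construct compactly supported functions $U,V$ with
$$V'=mU'+\frac B{8i\Lambda}.\tag{A.5}$$
On $|\xi|<1/2$, the function $m$ is a nonconstant function of $\xi$, independent of $S$ and $w$. Hence we can fix $U_0\in C_c^\infty(-1/2,1/2)$ with $\int(dm/d\xi)\,U_0\,d\xi=1$. Put
$$U=U_0(\xi)\int\frac B{8i\Lambda}\,dt.$$
Integration by parts shows that the right-hand side of (A.5) has integral zero. It therefore has a compactly supported primitive $V$.

Since $h\ge1/\cosh1$ on the support of $U$, we have $U\in\mathcal O(l)$ for every $l$. Thus $V'\in\mathcal O(15)$. Integrating from the nearer endpoint, and using that $h$ is nonincreasing in $|\xi|$, we obtain $V\in\mathcal O(15)$.

Let $\Psi_2=\operatorname{Re}(Ue^{4i\theta})$ and $\Phi_2=\operatorname{Re}(Ve^{4i\theta})$. Define in $A$
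$$X=\Lambda\mathsf T+\mathsf S(\delta\Psi_1+\delta^2\Psi_2),\qquad P=H\mathsf N+\mathsf R(\delta\Phi_1+\delta^2\Phi_2),$$
and extend both fields by zero. By Lemma 4.1, $X/r$ is a strain and $P/r$ is a self-stress.

Expand $X:P$ in powers of $\delta$. The constant term is zero. The coefficient of $\delta$ is $2H(\Psi_1)_{t\theta}-2\Lambda(\Phi_1)_{t\theta}$, which vanishes by (A.3). By (A.4) and (A.5), the coefficient of $\delta^2$ is
$$-6D'+\operatorname{Re}\big[(B+8iHU'-8i\Lambda V')e^{4i\theta}\big]=-6D'.$$
The remaining terms involve either $U$ or the product $\mathsf S\Psi_1:\mathsf R\Phi_2\in\mathcal O(3)$. Since also $P\in\mathcal O(9)$, we have
$$X:P+6\delta^2D'\in\delta^3\mathcal O(3),\qquad X/\Lambda-\mathsf T\in\delta\,\mathcal O(3),\qquad\Lambda|P|^2\in\mathcal O(3).\tag{A.6}$$

*Step 3: properties (a), (b) and (d).* For $\delta\le w^J$ with $J$ large, (A.6) gives $\Lambda/2\le|X|\le2\Lambda$. The field $\tau=X/|X|$ equals $\mathsf T$ near $\partial A$ and satisfies (a). The strain $\mathcal Eu=6X/r$ satisfies (b), because
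$$1\le6|X|/r\le12\cosh^{15}(S+1)\le M.$$

On $I$ we have $D'=24\alpha'h^2\ge24h^2$, and everywhere $D'\ge-C/w$. By (A.6), there is an absolute constant $C_*$ such that, for $J$ large,
$$X:P\le-\delta^2h^2\ \text{ on }I,\qquad X:P\le w^{-C_*}\ \text{ and }\ |X||P|^2\le w^{-C_*}h^2\ \text{ in }A.$$
Put $\rho=\vartheta P/r$, where $\vartheta=\delta^2w^{C_*}/(72e^{15})$. Then
$$|\tau+\rho|^2-1=\frac\vartheta{r|X|}\Big(2X:P+\frac\vartheta r|X||P|^2\Big).$$
On $I$ this expression is at most $-\vartheta\delta^2h^{17}/6$. Outside $I$ we have $|X|\ge\frac12\cosh^{15}S$, so it is at most $6\vartheta w^{-C_*}\cosh^{-15}S\le1/M$. In $A'$ we have $\xi\in I$ and $h\ge1/\cosh1$. This proves (d) for $J$ large.

*Step 4: property (c).* The function $G(\xi)=\Lambda^{-1}dZ/d\xi$ is independent of $w$ and bounded uniformly in $S$. Where $|\alpha|<4$, it is independent of $S$ and, by (A.2), is a positive multiple of $ie^{i\alpha}$.

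Fix three smooth nonnegative bump functions $\zeta_j(\xi)$, concentrated near the points where $\alpha=0$ and $\alpha=\pm2\pi/3$. If their supports are small, the nonnegative combinations of the numbers $\int\zeta_jG\,d\xi$ fill $\mathbb C$. Hence there are coefficients $0\le c_j\le C$ such that
$$\tilde\Lambda=1+\sum_{j=1}^3c_j\zeta_j\qquad\text{satisfies}\qquad\int\tilde\Lambda G\,d\xi=0.$$
Let $\tilde Z$ be the compactly supported function with $\tilde Z'=\tilde\Lambda Z'/\Lambda$. Put
$$\tilde X=\tilde\Lambda\mathsf T+\delta\,\mathsf S\operatorname{Re}(\tilde Ze^{2i\theta})\quad\text{in }A,$$
and $\tilde X=0$ elsewhere.

The $\mathsf T$-components of $X/\Lambda$ and $\tilde X/\tilde\Lambda$ differ from $1$ by at most $\delta w^{-C}$. Their $\mathsf N$-components are bounded by $\delta w^{-C}$, and they differ from each other by at most $\delta^2w^{-C}$, because $\tilde Z'/\tilde\Lambda=Z'/\Lambda$. The angle between $X$ and $\tilde X$ is therefore at most $\delta^2w^{-C}$, with a larger absolute constant $C$. Since $1-\cos s\le s^2/2$, the strain $\mathcal E\tilde u=6\tilde X/r$ satisfies (c) for $J$ large. We finally enlarge $M_0$ so that $M_0\ge J$. ∎

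## References

[1] M. Bercovier and M. Engelman, A finite-element method for incompressible non-Newtonian flows, *J. Comput. Phys.* 36 (1980), 313–326.

[2] B. Calusi, A. Farina, L. Fusi and L. Vergori, Viscoplastic flows in narrow channels: Herschel–Bulkley models versus its regularizations, arXiv:2506.12934.

[3] J. C. De los Reyes and S. González Andrade, A combined BDF-semismooth Newton approach for time-dependent Bingham flow, *Numer. Methods Partial Differential Equations* 28 (2012), 834–860.

[4] J. C. De los Reyes and S. González Andrade, Numerical simulation of two-dimensional Bingham fluid flow by semismooth Newton methods, *J. Comput. Appl. Math.* 235 (2010), 11–32.

[5] G. Duvaut and J.-L. Lions, *Inequalities in Mechanics and Physics*, Springer, 1976.

[6] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

[7] I. A. Frigaard and C. Nouar, On the usage of viscosity regularisation methods for visco-plastic fluid flow computation, *J. Non-Newtonian Fluid Mech.* 127 (2005), 1–26.

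[8] R. Glowinski, J.-L. Lions and R. Trémolières, *Numerical Analysis of Variational Inequalities*, North-Holland, 1981.

[9] R. Hill, On the state of stress in a plastic-rigid body at the yield point, *Philos. Mag.* 42 (1951), 868–875.

[10] E. J. O'Donovan and R. I. Tanner, Numerical study of the Bingham squeeze film problem, *J. Non-Newtonian Fluid Mech.* 15 (1984), 75–83.

[11] T. C. Papanastasiou, Flows of materials with yield, *J. Rheol.* 31 (1987), 385–404.

[12] S. Pollock, L. G. Rebholz and D. Vargun, Anderson acceleration for a regularized Bingham model, arXiv:2108.08945.

[13] R. Temam, *Mathematical Problems in Plasticity*, Gauthier-Villars, 1985.

[14] T. Treskatis, M. A. Moyers-González and C. J. Price, An accelerated dual proximal gradient method for applications in viscoplasticity, arXiv:1509.05084.
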